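# SHORT EDGES AND EXACT COMPUTATION FOR FRÉCHET MEANS OF TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samples of trees from evolutionary biology and anatomy can be summarized by their Fréchet mean in Billera–Holmes–Vogtmann (BHV) treespace. The mean is found numerically, and edges shorter than a tolerance are discarded. This paper asks how small that tolerance has to be.

We give three trees on $r$ leaves, with all interior edges of length one, whose mean has $\lfloor r/2\rfloor$ interior edges and yet lies within $2^{-2^{\Omega(r)}}$ of the star tree. For a fixed number of trees with bounded integer lengths, this is the worst possible behavior up to the constant in the top exponent. It cannot occur for two trees. Exponentially short edges occur even when the topology of the mean is stable under relative perturbations of the data by one percent.

We also prove that deciding which of two edges is longer in the mean of three trees with unit lengths is PosSLP-hard. The doubly exponential examples and the hardness result extend to fully resolved data with integer lengths at most the number of leaves.

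## PREFACE

Chapter 1 is background, and Sec. 2.2 rewrites known geodesic and optimality conditions. The results of Secs. 2.3 and 2.4 and of Chs. 3 and 4 are, to our knowledge, new.

Several ideas are borrowed. Repeated squaring inside a convex program goes back to Khachiyan; see Pataki and Touzov (2024). Its use in PosSLP reductions follows Tarasov and Vyalyi (2008) and Etessami and Yannakakis (2010). The four-node gate in Ch. 4 is the parity gadget of Cai, Fürer and Immerman (1992). The function (2.3) is an overlapping group lasso objective (Jenatton et al., 2011).

## CHAPTER 1: INTRODUCTION

### 1.1 Overview

A mean tree is interpreted through the edges it contains and through their lengths. Skwerer (2014) develops an algorithmic system for this mean, whose local search deletes an edge when its length falls below a tolerance $\epsilon$. That thesis finds the mean of a brain artery data set to be either a star tree or close to one. It also proves a sticky law of large numbers, giving conditions under which the topology of the sample mean eventually settles. It does not say how small $\epsilon$ must be, how close to a star a mean can be, or how long settling can take.

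Ch. 2 turns any bipartite graph into three trees whose mean is governed by an explicit convex function. Ch. 3 uses this construction to study short edges.

- Three trees with unit lengths can have a mean whose edges are all doubly exponentially short (Thm. 3.2.2). With 24 leaves, the mean has twelve edges, each shorter than $10^{-391}$.
- When these three trees are sampled uniformly, the topology of the sample mean takes doubly exponentially many observations to settle, with probability at least $1/3-o(1)$ (Cor. 3.3.1).
- For fixed $n\ge3$, the shortest edge in any mean of $n$ trees with unit lengths is at least $2^{-2^{O(r)}}$. For two trees it is at least $1/(4r)$ (Thm. 3.4.1).
- Suppose three trees have lengths in $[1,2]$, and the topology of their mean survives relative perturbations of size $\delta\le\min(1/r,1/100)$. Then the shortest possible edge has length $\delta^{\Theta(r)}$ (Thm. 3.5.2).

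Ch. 4 shows that a mean of three trees can evaluate an arbitrary arithmetic circuit. Comparing two of its edge lengths is therefore PosSLP-hard (Thm. 4.4.1).

### 1.2 Phylogenetic trees and BHV treespaces

Trees have leaves $1,\dots,r$ and a root labeled $0$. Pendant lengths are averaged independently of everything else, so we ignore them, and *edge* means interior edge. An edge is identified with the set of leaves below it, which has between $2$ and $r-1$ elements. An edge with two elements is a *cherry*. Two edges are *compatible* if they are nested or disjoint; otherwise they *conflict*.

A point $X$ of the treespace $\mathcal T_r$ is a compatible edge set $E_X$ with positive lengths $|e|_X$. Absent edges have length zero. The tree is *fully resolved* if it has $r-2$ edges, and the *star tree* $0$ has none. Write $\|A\|_X^2=\sum_{e\in A}|e|_X^2$ and $\|X\|=\|E_X\|_X$.

The trees whose edges lie in a compatible set $E$ form a Euclidean orthant $\mathcal O(E)$. The resulting path metric $d$ has non-positive curvature (Billera et al., 2001).

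For data $T^1,\dots,T^n$, the Fréchet function $F(X)=\sum_i d(X,T^i)^2$ is convex along geodesics. Its unique minimizer $\bar T$ is the Fréchet mean, and
$$F(Y)\ge F(\bar T)+n\,d(Y,\bar T)^2 \tag{1.1}$$
for all $Y$ (Sturm, 2003, Props. 4.3 and 4.4).

### 1.3 Other approaches to the topology of the mean

The methods of Bačák (2014) and Miller et al. (2015) converge to $\bar T$ in distance. Goodwin et al. (2024) obtain linear convergence within each cell by cutting planes. To read the topology from such an approximation, one needs a lower bound on the positive edge lengths.

Conditions for optimality, or for an edge to be present in the mean, are given by Skwerer et al. (2018), Anaya et al. (2020) and Lammers et al. (2024). Jaffe (2026) analyzes sticking times on open books and applies the results to trees with one trifurcation. We know of no earlier worst-case analysis of the shortest edge of a mean.

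### 1.4 BHV treespace geodesics

We use the description of geodesics with its third condition in maximum flow form; see also Skwerer (2014, Sec. 2.6).

**Theorem 1.4.1** (Owen and Provan, 2011). *Let $X,T\in\mathcal T_r$. The edges of $X$ that conflict with an edge of $T$ have a partition $A_1,\dots,A_k$, and the edges of $T$ that conflict with an edge of $X$ have a partition $B_1,\dots,B_k$, with the following properties. Put $\rho_l=\|A_l\|_X/\|B_l\|_T$.*

- *(P1) $A_i$ is compatible with $B_j$ whenever $i>j$.*
- *(P2) $\rho_1\le\dots\le\rho_k$.*
- *(P3) For each $l$ there are $z_{ef}\ge0$, indexed by conflicting pairs $e\in A_l$, $f\in B_l$, with $\sum_e z_{ef}=|f|_T^2$ and $\sum_f z_{ef}=|e|_X^2/\rho_l^2$.*

*With $N(X,T)=\sum_l\|A_l\|_X\|B_l\|_T$,*
$$d(X,T)^2=\|X\|^2+\|T\|^2-2\sum_e|e|_X|e|_T+2N(X,T).$$
*At the midpoint of the geodesic, $e\in A_l$ has length $\frac12(1-1/\rho_l)_+|e|_X$, and $f\in B_l$ has length $\frac12(1-\rho_l)_+|f|_T$. All other lengths are averaged.*

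The pairs $(A_l,B_l)$ are called *support pairs*.

## CHAPTER 2: Fréchet means of three trees

### 2.1 Introduction

This chapter supplies the data sets used later. Sec. 2.2 collects optimality conditions, Sec. 2.3 gives the construction, and Sec. 2.4 makes the data fully resolved.

Throughout, $w_e=\sum_i|e|_{T^i}$, so that
$$F(X)-F(0)=n\|X\|^2-2\sum_e w_e|e|_X+2\sum_iN(X,T^i). \tag{2.1}$$

### 2.2 Optimality conditions

A *routing* from $T$ to $X$ is a family $z_{ef}\ge0$, indexed by conflicting pairs $e\in E_X$, $f\in E_T$, with $\sum_ez_{ef}\le|f|_T^2$. Its *load* on $e$ is $y_e=(\sum_fz_{ef})^{1/2}$. Its *value* is $\sum_e|e|_Xy_e$.

**Lemma 2.2.1.** *$N(X,T)$ is the largest value of a routing. Moreover, suppose the edges occurring in conflicts are given positive numbers with $\rho_e\le\rho_f$ for every conflicting pair $e\in E_X$, $f\in E_T$. Then, summing over these edges,*
$$N(X,T)\le\frac12\sum_e\frac{|e|_X^2}{\rho_e}+\frac12\sum_f\rho_f|f|_T^2. \tag{2.2}$$

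*Proof.* We have $|e|_Xy_e\le|e|_X^2/(2\rho_e)+\rho_ey_e^2/2$ and $\rho_ez_{ef}\le\rho_fz_{ef}$. So the right side of (2.2) bounds the value of every routing. By (P1) and (P2), we may assign $\rho_l$ to all edges of $A_l\cup B_l$, and the bound is then $N(X,T)$. The routing in (P3) attains it. ∎

**Lemma 2.2.2.** *Let $e$ be an edge of $\bar T$. Let $\rho_e^i$ be the ratio of the support pair containing $e$ on the geodesic from $\bar T$ to $T^i$, or $\infty$ if there is no such pair. Then*
$$|e|_{\bar T}\Big(n+\sum_i1/\rho^i_e\Big)=w_e.$$
*In particular, $e$ occurs in the data.*

*Proof.* Insert (2.2) into (2.1), holding the ratios at their values at $\bar T$. On the trees with the same edges as $\bar T$, this bounds $F$ above by a quadratic that equals $F$ at $\bar T$. Hence $\bar T$ minimizes the quadratic. The displayed equation says that its gradient vanishes. ∎

**Lemma 2.2.3.** *Suppose $X$ minimizes $F$ on $\mathcal O(E_X)$, and every data edge outside $E_X$ conflicts with an edge of $X$. Then $X=\bar T$.*

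*Proof.* A tree $Y$ near $X$ contains $E_X$, so its other edges have $w_e=0$. By Lem. 2.2.1, contracting them increases no term of (2.1). Thus $F(Y)\ge F(X)$, and a local minimum of a convex function is global. ∎

### 2.3 Data sets from bipartite graphs

We speak of *nodes* and *arcs* of a graph, to distinguish them from parts of trees. Let $G$ have node set $V_2\cup V_3$ and arc set $E$, with no isolated nodes. Each arc either joins $V_2$ to $V_3$, or is a *stub*, which has one end at a node and one free end. Parallel arcs are allowed. Arcs have weights $w_e>0$ and nodes have weights $\lambda_v>0$.

Create one leaf for each end of each arc. Identify an arc with its two leaves. Identify a node with the set of leaves at that node, adding one extra leaf if there is only one. Any number of further leaves may be attached at the root.

The *data set of $G$* consists of three trees:

- $T^1$ has the arcs as its edges, with lengths $w_e$.
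- For $i=2,3$, the tree $T^i$ has the nodes of $V_i$ as its edges, with lengths $\lambda_v$.

Within each tree the edges are disjoint. An arc conflicts with a node exactly when they are incident.

For $x\in\mathbb R^E_{\ge0}$, put
$$p_v=\Big(\sum_{e\text{ at }v}x_e^2\Big)^{1/2},\qquad \Phi(x)=\frac12\|x\|^2-\sum_ew_ex_e+\sum_v\lambda_vp_v. \tag{2.3}$$

**Lemma 2.3.1.** *If the minimizer $x$ of $\Phi$ is strictly positive, then the mean of the data set of $G$ has edge set $E$ and lengths $x_e/3$.*

*Proof.* For any $x\ge0$, let $X\in\mathcal O(E)$ have lengths $x/3$. Each arc conflicts with at most one edge of $T^2$ and at most one edge of $T^3$. Lem. 2.2.1 and the Cauchy–Schwarz inequality give $N(X,T^i)=\frac13\sum_{v\in V_i}\lambda_vp_v$ for $i=2,3$. Also $N(X,T^1)=0$. Hence $F(X)-F(0)=\frac23\Phi(x)$, and Lem. 2.2.3 applies. ∎

The function $\Phi$ is strictly convex. At its minimizer, the subgradient conditions supply numbers $y_{ve}\ge0$, for $e$ at $v$, such that
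$$\sum_ey_{ve}^2\le1,\qquad y_{ve}=\frac{x_e}{p_v}\ \text{ if }p_v>0,\qquad x_e+\sum_v\lambda_vy_{ve}\ge w_e. \tag{2.4}$$
The last inequality is an equality when $x_e>0$.

### 2.4 Fully resolved data

**Lemma 2.4.1.** *Suppose $G$ has unit weights, its data set has $r$ leaves, and the minimizer $x$ of $\Phi$ is positive. One can construct in polynomial time three fully resolved trees on $r'=O(r)$ leaves, with integer lengths at most $r'$, whose mean contains each arc $e$ with length $x_e/3$.*

*Proof.* Close each stub with a new node of weight one on the opposite side, and raise the weight of that arc to two. This leaves $\Phi$ unchanged. Every arc now meets both $V_2$ and $V_3$.

For each tree $T^i$, and each vertex of it that is the root or the lower end of a node edge, create a pair of new leaves $P=\{z,z'\}$. In $T^i$, attach both leaves at that vertex. In the other two trees, attach $P$ at the root as a cherry of length $r'$, the final number of leaves.

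Now resolve each of these vertices. Order its children as $c_1=z,c_2,\dots,c_h=z'$, and insert edges $c_1\cup\dots\cup c_j$ of length one for $2\le j<h$. All these edges conflict with $P$. Let $\beta_P\le\sqrt{r'}$ be their norm. The three trees are now fully resolved.

Let $E'$ consist of the arcs and the pairs $P$. Consider $X\in\mathcal O(E')$ with arc lengths $\xi/3$ and $|P|_X=t_P$. Route each node to its arcs and each inserted edge to its pair. By Lem. 2.2.1,
$$F(X)-F(0)\ge\tfrac23\Phi(\xi)+\sum_P\big(3t_P^2-4r't_P+2\beta_Pt_P\big).$$
The right side is least at $\xi=x$ and $t_P=(2r'-\beta_P)/3$.

At this point equality holds. Indeed, apply (2.2) to each data tree, assigning $p_v/3$ to a node $v$ and its arcs, and $t_P/\beta_P$ to a pair $P$ and its inserted edges. The only other conflicts are between arcs and inserted edges. Since $x_e\le1$, we have $p_v/3\le\sqrt{r'}/3\le t_P/\beta_P$, so the assignment is admissible.

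Thus this point minimizes $F$ on $\mathcal O(E')$, and Lem. 2.2.3 shows that it is the mean. ∎

## CHAPTER 3: Short edges in Fréchet means

### 3.1 Introduction

Suppose a node of weight one meets two arcs of weight one. If it puts load $s$ on the first, it can put at most $\sqrt{1-s^2}$ on the second. By (2.4), a remainder of about $s^2/2$ is left for the next node. A path therefore performs repeated squaring.

Sec. 3.2 makes this precise, and Sec. 3.3 applies it to sampling. Sec. 3.4 gives the matching bound. Sec. 3.5 treats data whose mean has a stable topology.

### 3.2 A squaring chain

A *chain of length $k\ge1$* has nodes $v_0,\dots,v_k$, alternating between the two sides of the graph. Two parallel arcs $e_0,e_0'$ join $v_0$ to $v_1$. An arc $e_j$ joins $v_j$ to $v_{j+1}$ for $1\le j<k$, and a last arc $e_k$ leaves $v_k$. No other arcs meet these nodes, and all weights are one. Put
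$$\eta_k=(\sqrt2-1)^{2^k}.$$

**Lemma 3.2.1.** *Let $G$ contain a chain of length $k$, and let $x$ minimize $\Phi$. Suppose that $e_k$ is a stub, or ends at a node $u$ outside the chain with $p_u>0$. Then $x$ is positive on the chain, $x_{e_k}\le\eta_k$, and the norm of $x$ on the chain is at most $2\eta_k/\sqrt3$.*

*Proof.* By uniqueness, $x_{e_0}=x_{e_0'}$. We may assume $y_{v_0e_0}<1$, since at most one of the two parallel arcs can have load one from $v_0$.

Suppose $j<k$ and $y_{v_je_j}<1$. By (2.4), $x_{e_j}+y_{v_{j+1}e_j}>0$. A positive $x_{e_j}$ has positive loads, so in either case $y_{v_{j+1}e_j}>0$. Hence $y_{v_{j+1}e_{j+1}}<1$.

By induction $y_{v_ke_k}<1$, and the assumption on $e_k$ forces $x_{e_k}>0$. Going back down the chain, $x_{e_j}>0$ implies $p_{v_j}>0$, and then $x_{e_{j-1}}=p_{v_j}y_{v_je_{j-1}}>0$. This proves positivity.

Write $x_0=\sqrt2\,x_{e_0}$, and for $j\ge1$ write $x_j=x_{e_j}$ and $s_j=x_{j-1}/p_{v_j}$. Equality in (2.4) at $e_0$ reads $x_{e_0}+(1+s_1)/\sqrt2=1$, so $s_1\le\sqrt2-1$. Equality at the other arcs gives
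$$s_{j+1}\le1-\sqrt{1-s_j^2}\le s_j^2\quad(1\le j<k),\qquad x_k\le s_k^2.$$
Thus $x_k\le\eta_k$. Finally, $x_{j-1}/x_j=s_j/\sqrt{1-s_j^2}<1/2$, which bounds the norm. ∎

**Theorem 3.2.2.** *Let $r\ge6$ and $k=\lfloor r/2\rfloor-2$. There are three trees in $\mathcal T_r$, with all edges of length one, whose mean has $\lfloor r/2\rfloor$ edges and satisfies*
$$0<\|\bar T\|<\eta_k/2.$$
*Every tree $Y$ with $F(Y)<F(0)$ has $\|Y\|<\eta_k$.*

*Proof.* Take the data set of a chain ending in a stub. It uses $2k+4$ leaves, and its edges are
$$
\begin{aligned}
T^1&:\ \{1,2\},\{3,4\},\{5,6\},\dots,\{2k+3,2k+4\},\\
T^2&:\ \{1,3\},\{6,7\},\{10,11\},\dots,\\
T^3&:\ \{2,4,5\},\{8,9\},\{12,13\},\dots,
\end{aligned}
$$
where the last two lists use only leaves up to $2k+3$. Lems. 2.3.1 and 3.2.1 give the first claim.

By (2.1), $F(t\bar T)$ is a quadratic in $t\ge0$ with leading coefficient $3\|\bar T\|^2$, and it is least at $t=1$. So $F(0)-F(\bar T)=3\|\bar T\|^2$. If $F(Y)<F(0)$, then (1.1) gives $d(Y,\bar T)<\|\bar T\|$, and hence $\|Y\|<2\|\bar T\|$. ∎

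A rule that discards edges shorter than $\epsilon$ discards every edge of this mean unless $\epsilon<\eta_k$. Also, the star tree is not optimal, but any tree that improves on it needs $2^{\Omega(r)}$ bits when its lengths are written as fractions. By Lem. 2.4.1, equally short edges occur for fully resolved data on $O(r)$ leaves.

### 3.3 Settling times for sample means

Sample independently and uniformly from the three trees of Thm. 3.2.2. Let $\bar T_n$ be the sample mean and $E$ the edge set of $\bar T$. Almost surely $\bar T_n\to\bar T$ (Sturm, 2003, Prop. 6.6), so $\bar T_n$ eventually contains $E$. Lem. 2.2.2 then excludes all other edges. The topology therefore settles at a finite random time.

**Corollary 3.3.1.** *For every $n\le1/\eta_k$, the edge set of $\bar T_n$ differs from $E$ with probability at least $1/3-O(n^{-1/2})$, where the implied constant is absolute.*

*Proof.* Let $n_i$ count the observations equal to $T^i$. A tie among the counts has probability $O(n^{-1/2})$. By symmetry, $n_2,n_3\ge n_1+1$ with probability $1/3-O(n^{-1/2})$.

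Suppose this event occurs. The population loads in (2.4) satisfy $\sum_vy_{ve}=1-x_e\ge1-\eta_k$. Using these loads as routings, the sample Fréchet function $F_n$ satisfies
$$F_n(X)-F_n(0)\ge2\big[(n_1+1)(1-\eta_k)-n_1\big]\sum_e|e|_X\ge0$$
on $\mathcal O(E)$, because $(n_1+1)\eta_k\le n\eta_k\le1$. So its unique minimizer does not have edge set $E$. ∎

### 3.4 Lower bounds for edge lengths

We use the following consequence of the main theorem of Jeronimo et al. (2013). Let a nonempty compact connected subset of $\mathbb R^\nu$, $\nu\ge2$, be defined by $m$ polynomial equations and weak inequalities. Suppose they have degree at most four and integer coefficients of absolute value at most $H$. If the minimum of a coordinate on this set is nonzero, then its absolute value is at least
$$\big(16\cdot4^\nu\max\{H,2\nu+2m\}\big)^{-\nu8^\nu}. \tag{3.1}$$

**Theorem 3.4.1.** *There is an absolute constant $C$ with the following property. If $n$ trees in $\mathcal T_r$ have integer lengths at most $L$, then every edge of their mean has length at least $(2L)^{-C^{nr}}$. If $n=2$, every edge has length at least $1/(4rL^2)$.*

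*Proof.* Fix the support pairs $(A,B)$ of the $n$ geodesics from $\bar T$ to the data. Introduce a nonnegative unknown $x_e$ for each edge of $\bar T$, and a nonnegative unknown $\alpha_{AB}$ for each pair. There are $\nu\le(n+1)r$ unknowns. By Lem. 2.2.2, the mean gives a solution of
$$x_e\Big(n+\sum_{(A,B):\,e\in A}\alpha_{AB}\Big)=w_e,\qquad \alpha_{AB}^2\sum_{e\in A}x_e^2=\|B\|^2.$$

The right sides are positive. So in any nonnegative solution, $x$ is positive, determines $\alpha$, and is a critical point of the strictly convex function
$$\frac n2\|x\|^2-\sum_ew_ex_e+\sum_{(A,B)}\|B\|\Big(\sum_{e\in A}x_e^2\Big)^{1/2}.$$
The solution is therefore unique. Apply (3.1) with $m=2\nu$ and $H=nrL^2$. If $\nu=1$, the only length is $w_e/n\ge1/n$.

For $n=2$ the mean is the midpoint. An edge with an averaged length is at least $1/2$ long. If $e\in A_l$ is present, then $\|A_l\|^2-\|B_l\|^2$ is a positive integer, so the length of $e$ is at least
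$$\frac{\|A_l\|^2-\|B_l\|^2}{2\|A_l\|(\|A_l\|+\|B_l\|)}\ge\frac1{4rL^2}.$$
Edges of $B_l$ are symmetric. ∎

Together, Thms. 3.2.2 and 3.4.1 show that the shortest edge in a mean of three trees with unit lengths is $2^{-2^{\Theta(r)}}$.

### 3.5 Short edges with a stable topology

The squaring chain depends on exact ties between lengths. We now examine what remains when the data may be perturbed.

**Definition 3.5.1.** For $0<\delta<1$, a data set is *$\delta$-stable* if the edge set of its mean is unchanged whenever each length in each tree is multiplied by its own factor in $[1-\delta,1+\delta]$.

**Theorem 3.5.2.**

1. *For $r\ge5$ and $\delta\le1/100$, some $\delta$-stable set of three trees in $\mathcal T_r$, with lengths in $[1,2]$, has a mean edge of length at most $(8\delta)^{\lfloor(r-1)/2\rfloor}$.*
2. *For any $\delta$-stable set of $n$ trees in $\mathcal T_r$ with lengths in $[1,L]$, every edge of the mean is longer than $(\delta/(2nrL))^{r-1}$.*

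*Proof.* (1) Let $k+1=\lfloor(r-1)/2\rfloor$. Take a path $v_0,\dots,v_k$, with $e_j$ joining $v_j$ to $v_{j+1}$ for $j<k$, and a stub $e_k$ at $v_k$. Give the nodes weight $1$ and the arcs weight $1+3\delta$. This uses $2k+3$ leaves. After any permitted perturbation,
$$1-\delta\le\lambda_v\le1+\delta<w_e\le1+5\delta.$$

By (2.4), $x_{e_k}>0$. If $x_{e_{j+1}}>0$ and $x_{e_j}=0$, then $y_{v_{j+1}e_j}=0$, which gives the contradiction $w_{e_j}\le\lambda_{v_j}$. So $x$ is positive, and Lem. 2.3.1 gives stability.

Put $s_0=0$ and $s_j=x_{e_{j-1}}/p_{v_j}$. Equality in (2.4) gives
$$x_{e_j}+\lambda_{v_{j+1}}s_{j+1}=w_{e_j}-\lambda_{v_j}\sqrt{1-s_j^2}\le6\delta+s_j^2,$$
with the second term on the left absent for $j=k$. By induction $s_j\le7\delta$, and so $x_{e_k}\le7\delta$. Each ratio $x_{e_{j-1}}/x_{e_j}=s_j/\sqrt{1-s_j^2}$ is at most $8\delta$. Hence $x_{e_0}\le(8\delta)^{k+1}$.

(2) Put $\theta=\delta/(2nrL)$. Let the mean have edge set $E$ and lengths $x_e$, and suppose some $x_e\le\theta^{r-1}$. Since $|E|\le r-2$, there is $t\in\{1,\theta,\dots,\theta^{r-2}\}$ such that no length lies in $(\theta t,t]$. The set $S=\{e\in E:x_e\le\theta t\}$ is nonempty.

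Call a support pair $(A,B)$ from $\bar T$ to a data tree *low* if $A\subseteq S$. A low pair has ratio at most $\sqrt r\,\theta t$. Every other pair has ratio greater than $t/(\sqrt rL)$. The low pairs therefore come first, and by (P1) their sets $B$ are compatible with $E\setminus S$.

Let $y^i_e$ be the loads of the routing in (P3), restricted to the low pairs for $T^i$. For $e\in S$, Lem. 2.2.2 gives
$$w_e-\sum_iy_e^i\le x_e\big(n+n\sqrt rL/t\big)\le\delta\le\delta w_e.$$

Now multiply the data lengths of the edges in $S$ by $1-\delta$, and call the new Fréchet function $\tilde F$. These edges are compatible with $E$, so $N(\cdot,T^i)$ is unchanged on $\mathcal O(E)$.

Let $Y$ have edge set $E$, and obtain $Y'$ by contracting $S$. A routing to $Y'$ does not use the low sets $B$, so it can be combined with the routing above. By (2.1) and Lem. 2.2.1,
$$\tilde F(Y)-\tilde F(Y')\ge n\|S\|_Y^2+2\sum_{e\in S}|e|_Y\Big(\sum_iy^i_e-(1-\delta)w_e\Big)>0.$$
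Thus no tree with edge set $E$ is the perturbed mean. This contradicts stability. ∎

## CHAPTER 4: Exact comparison of edge lengths

### 4.1 Introduction

A *straight-line program* starts from $g_0=1$ and computes $g_1,\dots,g_m$, each as the sum, difference or product of two earlier terms. The problem PosSLP asks whether $g_m>0$ (Allender et al., 2009). It is not known to lie in NP.

Sec. 4.2 converts a program into a graph. Sec. 4.3 finds the values of the program among the Taylor coefficients of the mean. Sec. 4.4 uses the squaring chain to expose the last of these values.

### 4.2 Construction of the graph

Replace $g_m$ by $2g_m-1$, at the cost of two more steps. We may then assume $g_m\ne0$.

For $0\le j\le l\le m$, create a *wire* $(l,j)$ with *value* $g_j$ and *order* $\omega=2^l$. The wire $(0,0)$ is the *source*. Since $g_0=1$, each value at level $l\ge1$ can be written using values at level $l-1$ as
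$$g_jg_0,\qquad g_ag_b,\qquad\text{or}\qquad g_ag_0\pm g_bg_0.$$
For each signed product here, create a *gate*. It consists of the sign $s$ and three wires, namely the output and the two factors. Each occurrence of a wire in a gate is a *port*.

We next give all wires the same number of ports. Choose $D=O(m)$ with $D\equiv2\pmod3$ and at least the largest number of ports of any wire. For each missing port of a wire $i$, add an *idle* wire $o$ of order $\infty$, one gate on $(i,o,o)$, and $(D-2)/3$ gates on $(o,o,o)$. These extra gates have sign $+1$.

The graph $G$ has unit weights and the following parts.

- Each wire $i$ gives two nodes $i^+,i^-\in V_2$.
- Each gate on $(i_1,i_2,i_3)$ with sign $s$ gives four nodes in $V_3$. They are indexed by $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=s$. Node $\sigma$ is joined to $i_1^{\sigma_1}$, $i_2^{\sigma_2}$ and $i_3^{\sigma_3}$.
- Each wire node and gate node receives $(R+1)^2$ stubs. Here $R=C_0D$, and $C_0$ is a sufficiently large absolute integer.
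- A chain of length $k=m+R$ has its last arc attached to $v^*=(0,0)^+$.

The size of $G$ is polynomial in $m$. Apart from stubs and the chain, wire nodes have degree $2D$ and gate nodes have degree $3$.

### 4.3 Differential analysis of the mean

Let $x$ minimize $\Phi$. At each wire or gate node, some stub has load less than one, so $p_v>0$ by (2.4). It follows from (2.4) and Lem. 3.2.1 that $x$ is positive on every arc. Moreover
$$\tau_*:=x_{e_k}^2\in(0,2^{-2^k}).$$

Outside the chain, equality in (2.4) gives
$$x_e=\frac{p_v}{1+p_v}\ \text{ for a stub at }v,\qquad x_e=\frac1{1+1/p_u+1/p_v}\ \text{ for an arc }uv. \tag{4.1}$$
Define
$$S(p)=\frac{(R+1)^2}{(p+1)^2},\qquad K(p,q)=\frac1{(1+p+p/q)^2}.$$
Sum the squared lengths at a wire or gate node $v$ and divide by $p_v^2$. With $\tau=\tau_*$ this gives
$$S(p_v)+\sum_{u\sim v}K(p_v,p_u)+\mathbf 1_{v=v^*}\frac{\tau}{p_v^2}=1. \tag{4.2}$$
The sum runs over neighbors outside the chain, with multiplicity.

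Conversely, a positive solution of (4.2) at $\tau_*$ gives, through (4.1), a critical point of $\Phi$ with the chain coordinates held fixed. By strict convexity there is only one such solution. We now let $\tau$ vary.

**Lemma 4.3.1.** *System (4.2) has a solution $p(\tau)$ that is holomorphic for $|\tau|<1$, is real for real $\tau$, and satisfies $|p_v(\tau)-R|\le1$. At $\tau=0$ it has one common value $P$ on the wire nodes and one common value $Q$ on the gate nodes.*

*Proof.* Write (4.2) as $S(p_v)+\zeta_v=1$, and iterate the map
$$p_v\mapsto(R+1)(1-\zeta_v)^{-1/2}-1.$$
On the complex polydisk $|p_v-R|\le1$ we have $\zeta_v=O(D/R^2)$. So the image lies within $O(D/R)$ of the center in each coordinate, and the absolute row sums of the Jacobian are $O(D/R^2)$.

For large $C_0$, the map is a contraction of the polydisk in the maximum norm, uniformly in $\tau$. The iterates starting from $p\equiv R$ are holomorphic in $\tau$ and real for real $\tau$. At $\tau=0$ they are constant on each of the two node classes. Their uniform limit inherits these properties. ∎

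In particular, $p(\tau_*)$ is the vector of node norms of the minimizer. For each wire put
$$a_i=\tfrac12(p_{i^+}-p_{i^-}),\qquad b_i=\tfrac12(p_{i^+}+p_{i^-}).$$
Below, $\approx$ means equality up to a factor $1+O(1/R)$, with an absolute implied constant. The symbol $O(\tau)$ denotes a holomorphic function near zero that vanishes at zero.

**Lemma 4.3.2.** *There are real numbers $\kappa\approx-6R^{-10}$ and $c\approx1/(4R)$ such that, for every wire $i$,*
$$a_i=\sum_{\text{ports of }i}s\,(\kappa+O(\tau))\,a_ja_{j'}+\mathbf 1_{i=(0,0)}\,(c+O(\tau))\,\tau. \tag{4.3}$$
*Here $s$ is the sign of the gate containing the port, and $j,j'$ are the wires at its other two ports.*

*Proof.* For arguments in $[R-1,R+1]$, direct differentiation gives
$$S'\approx-2R^{-1},\qquad S''\approx6R^{-2},\qquad K_1\approx-2R^{-3},\qquad K_{11}\approx6R^{-4},$$
$$K_2\approx2R^{-4},\qquad K_{12}\approx K_{22}\approx-4R^{-5}.$$

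The equation at a gate node is $S(\mu)+\sum_{h=1}^3K(\mu,q_h)=1$, where the $q_h$ are the values at its neighbors. It defines a symmetric holomorphic function $\mu(q_1,q_2,q_3)$ near $(P,P,P)$, with $\mu(P,P,P)=Q$. At that point,
$$\mu_h=-\frac{K_2}{S'+3K_1}\approx R^{-3},\qquad
\mu_{23}=-\frac{(S''+3K_{11})\mu_2^2+2K_{12}\mu_2}{S'+3K_1}\approx-R^{-7}.$$
The gate node contributes $J(q)=K(q_1,\mu(q))$ to the equation of its first neighbor. At $(P,P,P)$,
$$J_1=O(R^{-3}),\qquad J_{23}=K_{22}\mu_2\mu_3+K_2\mu_{23}\approx-6R^{-11}.$$

Take half the difference of the equations (4.2) at $i^+$ and $i^-$. Number the three ports of a gate $1,2,3$, with the port of $i$ first, and treat their variables as independent. This port contributes
$$\frac12\sum_{\sigma_1\sigma_2\sigma_3=s}\sigma_1J(b_1+\sigma_1a_1,\ b_2+\sigma_2a_2,\ b_3+\sigma_3a_3).$$

A monomial $a_1^{h_1}a_2^{h_2}a_3^{h_3}$ survives this sum only if $h_1+1$, $h_2$ and $h_3$ have the same parity. If they are even, it is divisible by $a_1$. If they are odd, it is divisible by $a_2a_3$. Since every $a_i$ and $b_i-P$ is $O(\tau)$, the contribution equals
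$$(2J_1+O(\tau))\,a_1+s\,(2J_{23}+O(\tau))\,a_2a_3.$$

The stubs contribute $(S'(P)+O(\tau))a_i$. At the source there is also the term $(1/(2P^2)+O(\tau))\tau$. Every wire has $D$ ports, so the number $\Lambda=-S'(P)-2DJ_1\approx2/R$ is the same for all wires. Solving for $a_i$ gives (4.3), with $\kappa=2J_{23}/\Lambda$ and $c=1/(2P^2\Lambda)$. ∎

**Lemma 4.3.3.** *If wire $i$ has finite order $\omega_i$ and value $g$, then*
$$a_i(\tau)=\tau^{\omega_i}\big(\kappa^{-1}(\kappa c)^{\omega_i}g+O(\tau)\big).$$

*Proof.* At every port, $\omega_j+\omega_{j'}\ge\omega_i$. For finite $\omega_i$, equality holds exactly at the output ports of the original gates.

We first show that every $a_i$ vanishes to order at least $\omega_i$. Otherwise, choose a violating wire whose vanishing order $h$ is least. Every $a_i$ vanishes at zero, so this wire is not the source. By (4.3), some product $a_ja_{j'}$ at one of its ports vanishes to order at most $h$. Both factors then vanish to order less than $h$, so neither wire is violating. This gives $h\ge\omega_j+\omega_{j'}\ge\omega_i$, a contradiction.

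Let $c_i$ be the coefficient of $\tau^{\omega_i}$ in $a_i$. At the source, $c_i=c$. At any other wire of finite order, only output ports contribute to $c_i$, and
$$\kappa c_i=\sum s\,(\kappa c_j)(\kappa c_{j'}).$$
The wire values satisfy the same recursion. The claim follows by induction on the level. ∎

### 4.4 Hardness for three trees

**Theorem 4.4.1.** *The following problem is PosSLP-hard under polynomial-time many-one reductions: given three trees with all edges of length one, and two edges $e,f$, decide whether $|e|_{\bar T}>|f|_{\bar T}$.*

*This holds even when the mean is promised to have the topology of the first tree. The comparison problem is also PosSLP-hard for three fully resolved trees with integer lengths at most the number of leaves.*

*Proof.* Use the data set of $G$. By Lem. 2.3.1, its mean has the topology of $T^1$. Let $z=(m,m)$ and $\omega=2^m$.

By Lem. 4.3.3, the first nonzero Taylor coefficient of $a_z$ is
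$$c_z=\kappa^{-1}(\kappa c)^\omega g_m.$$
Since $\kappa<0$ and $\omega$ is even, its sign is opposite to that of $g_m$. We have $|g_m|\ge1$, $|\kappa|\le1$ and $|\kappa c|\approx\frac32R^{-11}$. So $|c_z|\ge R^{-11\omega}$ for large $C_0$.

By Lem. 4.3.1, $|a_z|\le1$ on the unit disk. All its Taylor coefficients therefore have absolute value at most one, and
$$|a_z(\tau_*)-c_z\tau_*^\omega|\le2\tau_*^{\omega+1}.$$
The choice $k=m+R$ gives $2\tau_*<2^{1-2^R\omega}<R^{-11\omega}$. Thus $a_z(\tau_*)$ has the sign of $c_z$.

Let $e$ be a stub at $z^-$ and $f$ a stub at $z^+$. By (4.1), the length of a stub increases with $p_v$. Hence
$$|e|_{\bar T}>|f|_{\bar T}\iff a_z(\tau_*)<0\iff g_m>0.$$
Lem. 2.4.1 gives the statement for fully resolved trees. ∎

#### 4.4.1 Extensions

Thm. 4.4.1 concerns lengths. We have not shown that deciding whether an edge is present in the mean is PosSLP-hard. The constants in the top exponents of Thms. 3.2.2 and 3.4.1 also differ, and for fixed $\delta$ the exponents in Thm. 3.5.2 differ by a factor of order $\log r$. Finally, our examples do not show whether the doubly exponential dependence on $n$ in Thm. 3.4.1 is necessary.
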